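\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\EFF}{{\rm EFF}}
\newcommand{\V}{{\cal V}}
\newcommand{\A}{{\cal A}}
\newcommand{\Pk}{{\cal P}_k}
\newcommand{\bX}{{\bf X}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bz}{{\bf z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{rem}{Remark}

\title{Spurious Efficacy in Local Multiple Regression:\\ A Rigidity Theorem and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Schafer and Doksum (2006) look for an effect of a covariate $X_1$ by fitting linear models over boxes and maximizing the $t$-statistic of $X_1$. They rely on the other covariates $\bZ$ in the fit to keep out spurious effects. We ask how far this protection can go when the response is an arbitrary bounded function of $\bZ$ plus noise. Suppose that the conditional laws of $X_1$ given $\bZ$ have no atoms and have a common interval as support. We prove that if some $q$ functions of $\bZ$, used as controls, make all local slopes vanish, then there are at most $3^q$ such laws. Thus no finite list of controls works unless the dependence is through finitely many strata. For densities bounded away from zero and infinity on a box in $\R^d$ we give two quantitative bounds. First, a correlation $\rho$ between $X_1$ and another covariate forces a spurious local linear efficacy of order at least $\sqrt n\,|\rho|^3$. Second, under any dependence the worst spurious efficacy cannot decay faster than geometrically in the degree of a polynomial adjustment, so no degree $o(\log n)$ keeps it bounded. One family of designs attains both the exponent 3 and the order $\log n$. The proofs continue the conditional distribution function of $X_1$ to complex values of $\bZ$ and show that it never takes the values $0$ and $1$.
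\end{abstract}

\section{Introduction}

Consider a response $Y$, a covariate of interest $X_1$, and further covariates $\bZ=(X_2,\ldots,X_d)$, with $d\ge2$. Schafer and Doksum (2006) fit a linear model within each box of the covariate space and select the boxes where the $t$-statistic of $X_1$ is largest in absolute value. The population version of this statistic is the {\em efficacy}. For alternatives with fixed support the best box does not shrink as the sample grows, and this is how their procedure avoids the curse of dimensionality.

Their null hypothesis makes $X_1$ independent of everything else. When the covariates are dependent, a second concern arises: $Y$ may be related to $X_1$ only through $\bZ$. To guard against such {\em spurious} relationships, Schafer and Doksum keep in the fit those covariates that improve prediction. One could try to strengthen the safeguard with polynomials, splines or propensity scores. Here we find limits to such improvements.

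For a single least squares fit the situation is well understood. The slope of $X_1$ is zero for every regression function of $\bZ$ alone exactly when $E(X_1|\bZ)$ lies in the span of the controls; for versions of this fact see Robins, Mark, and Newey (1992), Angrist and Krueger (1999), and Blandhol et al.\ (2022). One well chosen control is therefore always enough. For a normal design, linear adjustment is enough however strong the correlations are.

We show that this changes once the fit is made local in $X_1$. The results are as follows.

\begin{enumerate}
\item Let $X_1$ be continuously distributed given $\bZ$, on an interval that does not depend on $\bZ$. Then finitely many controls can protect all boxes only if the population splits into finitely many strata within which $X_1$ and $\bZ$ are independent. No smoothness is assumed, and the controls may be chosen with full knowledge of the design (Theorem \ref{rigid}).

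\item Let the design density be bounded above and below on a box, and let $X_1$ have correlation $\rho$ there with another covariate. Then some local linear fit has spurious efficacy at least $c\sqrt n\,|\rho|^3$, whichever covariates are kept (Theorem \ref{cubic}). The exponent is sharp, so the largest correlation that such a design can tolerate is of order $n^{-1/6}$. Near a point of local dependence of a smooth design, a cube whose sub-boxes are all protected must have side $O(n^{-1/(d+12)})$, so the dimension enters the rate again.

\item For such a density, under any dependence, the spurious efficacy cannot decay faster than geometrically in the degree of a polynomial adjustment (Theorem \ref{geom}). We find the best possible geometric rate up to an absolute constant. In particular no degree $o(\log n)$ gives protection, while a degree of order $\log n$ does for our examples.
\end{enumerate}

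These statements concern the worst bounded confounding function, and local least squares fits whose controls do not change with the interval for $X_1$. They do not affect the level of Schafer and Doksum's test under their own null hypothesis. They also differ from the impossibility theorem of Shah and Peters (2020) for conditional independence, which covers all tests but is free to choose an unfavorable design. Our bounds hold for each design in the stated classes, including the most favorable ones. We know of no earlier bounds of this kind.

The idea of the proofs is that the means of a distribution truncated to intervals are the slopes of the chords of a convex curve. They therefore satisfy a cubic identity. If they depend holomorphically on a parameter, this identity prevents two points of the curve from ever having the same abscissa, even at complex parameter values. Classical results on functions that omit two values then limit how much the distribution can vary.

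Section \ref{setup} defines spurious efficacy. Section \ref{controls} treats arbitrary controls, and Section \ref{rates} gives the bounds on bandwidths and degrees. Section \ref{examples} contains the examples that show sharpness. The main proofs are in the Appendix.

\section{Spurious Efficacy in Local Regression}\label{setup}

We observe $n$ independent copies of $(\bX,Y)$, where $\bX=(X_1,\bZ)$ and
\begin{equation}\label{model}
 Y=g(\bZ)+\epsilon,\qquad |g|\le1 .
\end{equation}
Here $g$ is measurable, and $\epsilon$ is ${\cal N}(0,\sigma^2)$ and independent of $\bX$, with $\sigma>0$ fixed. Any effect of $X_1$ found in this model is spurious. A {\em window} is a set $W=I\times B$ with $\V(W)\equiv P(\bX\in W)>0$, where $I$ is a compact interval of length $|I|$ and $B$ is a box in $\R^{d-1}$, possibly unbounded. We write $P^W$ and $E^W$ for probability and expectation given $\bX\in W$.

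\subsection{The Signal}

The {\em controls} form a finite dimensional space $\A$ of square integrable functions of $\bZ$ that contains the constants. Let $\Pk$ be the polynomials in $\bz$ of degree at most $k$. The models of Schafer and Doksum correspond to ${\cal P}_1$ and to the subspaces obtained by deleting covariates.

The local slope $\beta_1(W)$ is obtained by minimizing $E^W[Y-\beta X_1-\phi(\bZ)]^2$ over $\beta\in\R$ and $\phi\in\A$. If $\widetilde X_1$ is the residual of $X_1$ after projection on $\A$ in $L^2(P^W)$, then
\begin{equation}
 \beta_1(W)=E^W[\widetilde X_1\,g(\bZ)]\big/E^W[\widetilde X_1^2].
\end{equation}
Let $F_\bz$ be the distribution function of $X_1$ given $\bZ=\bz$, and define the truncated mean
\[
 m_I(\bz)\equiv E(X_1\,|\,X_1\in I,\ \bZ=\bz).
\]

\begin{lem}\label{dual}
For each window $W=I\times B$ there is a $g$ with $|g|\le1$ such that
\[
 E^W[\widetilde X_1\,g(\bZ)]=\min_{\phi\in\A}E^W|m_I(\bZ)-\phi(\bZ)| .
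\]
The left side is unchanged if $\widetilde X_1$ is computed from a subspace of $\A$.
\end{lem}

\begin{proof}
By the Hahn--Banach theorem in $L^1$, there is a $g$ with $|g|\le1$ that is orthogonal to $\A$ under $P^W$ and for which $E^W[m_Ig]$ equals the minimum. For any subspace of $\A$ we then have $E^W[\widetilde X_1g]=E^W[X_1g]=E^W[m_Ig]$.
\end{proof}

\subsection{The Noise and the Efficacy}

Let $\sigma_e^2(W)$ be the mean squared residual of the local fit. It includes the lack of fit, and $\sigma^2\le\sigma_e^2(W)\le1+\sigma^2$. The efficacy is
\begin{equation}\label{eff}
 \EFF(W)\equiv\{n\V(W)\}^{1/2}\,
 \frac{\beta_1(W)\,\{E^W[\widetilde X_1^2]\}^{1/2}}{\sigma_e(W)} .
\end{equation}
For a fixed distribution and window, the usual least squares $t$-statistic is $\EFF(W)+o_P(\sqrt n)$ by the law of large numbers. A nonzero slope thus gives a $t$-statistic of order $\sqrt n$, the same order as a real effect. Schafer and Doksum evaluate the noise as if $X_1$ were independent of the other variables. On the boxes of Section \ref{rates} the two versions agree up to bounded factors.

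\section{Selection of Controls}\label{controls}

In this section we assume only the following overlap condition.
\begin{itemize}
\item[(A)] There is an open interval ${\cal X}$ such that, for almost every $\bz$, the law $F_\bz$ is concentrated on ${\cal X}$, and $F_\bz$ is continuous and strictly increasing there.
\end{itemize}

\begin{thm}\label{rigid}
Assume (A). Let $B$ be a box with $P(\bZ\in B)>0$, and let $\A$ be spanned by the constants and any $q$ square integrable functions $\phi_1,\ldots,\phi_q$ of $\bZ$. Then at least one of the following holds.\\
(a) Outside a set of probability zero, $F_\bz$ takes at most $3^q$ different values as $\bz$ ranges over $B$.\\
(b) There are a compact interval $I\subset{\cal X}$ and a $g$ with $|g|\le1$ such that $\beta_1(I\times B)>0$, whichever subset of $\phi_1,\ldots,\phi_q$ is kept in the fit.
\end{thm}

\begin{coro}\label{indep}
Assume (A), and suppose that $X_1$ and $\bZ$ are not independent. Then (b) holds with $B=\R^{d-1}$ in each of these cases:\\
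(i) $\bZ$ has a density and the controls are polynomials;\\
(ii) the support of $\bZ$ is connected, $\bz\mapsto F_\bz$ is weakly continuous on it, and the controls are arbitrary.
\end{coro}

Conversely, if $F_\bz$ takes finitely many values, then every $m_I$ is constant on the corresponding strata, and their indicators protect every window. So under (A), {\em some finite list of controls removes all spurious local slopes if and only if $F_\bZ$ takes finitely many values.}

\begin{rem}
The same $I$ and $g$ serve for all subsets in (b), so no variable selection rule can help. Nor does it help to add powers of $X_1$ or interactions, as long as the functions of $\bz$ alone in the model lie in $\A$. Indeed, the $g$ of Lemma \ref{dual} is orthogonal to $\A$, so a fitted surface free of $x_1$ would be zero, and this is incompatible with $E^W[X_1g]>0$. What does work is a different control for each interval, namely $m_I$ itself.
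\end{rem}

\begin{rem}
Eaton (1986) characterized spherical distributions by a condition on the conditional means in all directions. Theorem \ref{rigid} uses one direction and all truncations. Ruiz and Navarro (1996) showed how a single distribution is determined by its doubly truncated means. Our question is how many such mean functions can lie in an affine space of dimension $q$.
\end{rem}

\section{Bandwidths and Degrees for Dependent Designs}\label{rates}

Call a bounded window $W_0=I_0\times B$ {\em $\Lambda$-balanced} if $\bX$ has a positive density on $W_0$ whose values differ by a factor of at most $\Lambda$. We measure dependence within $W_0$ by
\[
 \rho\equiv\max_{2\le j\le d}|{\rm Corr}^{W_0}(X_1,X_j)|
 \qquad\mbox{and}\qquad
 \omega\equiv\mathop{\rm ess\,sup}_{\bz,\bz'\in B}\ \sup_t|F_\bz(t)-F_{\bz'}(t)| ,
\]
where $F_\bz$ is now computed under $P^{W_0}$. Note that $\omega=0$ only if $X_1$ and $\bZ$ are independent within $W_0$. With controls $\Pk$, the worst standardized spurious efficacy is
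\[
 S_k\equiv\{n\V(W_0)\}^{-1/2}\sup\{|\EFF(W)|:\ W\subset W_0,\ |g|\le1\}.
\]
It does not depend on $n$.

\subsection{Adjustment of Fixed Degree}

\begin{thm}\label{cubic}
For each $k\ge1$ there is a constant $c=c(d,k,\Lambda,\sigma)>0$ with the following property. If $W_0=I_0\times B$ is $\Lambda$-balanced, then there are an interval $I\subset I_0$ and a $g$ with $|g|\le1$ such that
\begin{equation}
 \EFF(I\times B)\ \ge\ c\,\{n\V(W_0)\}^{1/2}\rho^{3k}
\end{equation}
for every space of controls $\A\subset\Pk$. In particular, $S_1\ge c\rho^3$.
\end{thm}

The constant is uniform over designs, so the theorem applies to sequences of designs and to shrinking windows. Let $N_h(\bx_0)$ be the cube with center $\bx_0$ and side $2h$.

\begin{coro}\label{band}
Suppose that the density $f$ of $\bX$ is positive and twice continuously differentiable near $\bx_0$, and that $\partial_1\partial_j\log f(\bx_0)\ne0$ for some $j\ge2$. Fix controls $\A\subset\Pk$. If $\EFF(W)$ stays bounded as $n\to\infty$, uniformly over $W\subset N_{h_n}(\bx_0)$ and $|g|\le1$, then
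\[
 h_n=O\big(n^{-1/(d+12k)}\big).
\]
\end{coro}

\begin{proof}
For small $h$ the cube $N_h(\bx_0)$ is 2-balanced and has probability of order $h^d$. Expand $\log f$ to second order. The terms that involve one variable give a product density, and the mixed terms give
\[
 {\rm Corr}^{N_h(\bx_0)}(X_1,X_j)=\tfrac13h^2\,\partial_1\partial_j\log f(\bx_0)+o(h^2).
\]
Theorem \ref{cubic} then gives an efficacy of at least $c(nh^{d+12k})^{1/2}$ for all $h$ up to some $h_0>0$. Apply this with $h=\min(h_n,h_0)$.
\end{proof}

The mixed derivative is the local dependence function of Holland and Wang (1987); for its link with local correlation see Jones (1996). It is nonzero everywhere, for some $j$, when $\bX$ is nondegenerate normal and $X_1$ is correlated with another covariate.

The restriction has a price in power. If $Y=\beta X_1+\epsilon$, the efficacy of any window inside $N_h(\bx_0)$ is $O(|\beta|(nh^{d+2})^{1/2})$. With linear adjustment and the bandwidths of Corollary \ref{band}, it tends to infinity only if $|\beta|\,n^{5/(d+12)}\to\infty$.

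\subsection{Adjustment of Growing Degree}

One may instead keep the windows large and let the degree grow.

\begin{thm}\label{geom}
There is an absolute constant $c_0\in(0,1)$ such that, for every $d$, $\Lambda$, $\sigma$ and every $\Lambda$-balanced window $W_0$,\\
(a) $\limsup_{k\to\infty}S_k^{1/k}\ge c_0\,\omega$;\\
(b) if $\omega>0$ and $\sqrt n\,S_{k_n}$ is bounded as $n\to\infty$, then
\[
 \limsup_{n\to\infty}\frac{k_n}{\log n}\ \ge\ \frac1{2\log(1/(c_0\omega))}.
\]
\end{thm}

Smoothness of the design does not improve on this. The bound holds even if $\log f$ is a quadratic polynomial.

\section{Sharpness; Examples}\label{examples}

For $0<\lambda\le1$ consider the design density
\begin{equation}\label{expdesign}
 f_\lambda(\bx)\propto\exp(\lambda x_1x_2),\qquad \bx\in W_0=[-1,1]^d .
\end{equation}
The window $W_0$ is $e^2$-balanced.

\begin{prop}\label{sharp}
For the design (\ref{expdesign}) we have $\lambda/4\le\rho\le\lambda/3$ and $\omega\ge\lambda/4$, while
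\[
 S_1\le\frac{\lambda^3}{9\sigma}\qquad\mbox{and}\qquad
 S_k\le\frac5\sigma\Big(\frac\lambda\pi\Big)^{k+1},\quad k\ge1 .
\]
\end{prop}

\begin{proof}
If $I=[u-h,u+h]\subset[-1,1]$, then $m_I(\bz)=u+hL(\lambda hx_2)$, where
\[
 L(v)=\coth v-\frac1v=\sum_{j\ge1}\frac{2v}{v^2+j^2\pi^2}.
\]
Expanding each term geometrically shows that, for $|v|\le1$, we have $|L(v)-v/3|\le|v|^3/45$, and $L(v)$ is within $(|v|/\pi)^{k+1}$ of its Taylor polynomial of degree $k$. Also $1/4\le L(v)/v\le1/3$. By symmetry $\rho=E[X_2L(\lambda X_2)]/E[X_2^2]$, which gives the bounds on $\rho$. The conditional means at $x_2=\pm1$ differ by $2L(\lambda)$, and this difference is at most $2\omega$.

For any window $W=I\times B$ and $|g|\le1$, the quantity $|E^W[\widetilde X_1g]|$ is at most the $L^2(P^W)$ distance from $m_I$ to $\Pk$. That distance is at most $h(\lambda/\pi)^{k+1}$, and at most $h\lambda^3/45$ if $k=1$. Finally $E^W[\widetilde X_1^2]\ge E^W[{\rm Var}^W(X_1|\bZ)]\ge h^2/(3e^2)$ and $e\sqrt3<5$. Insert these bounds in (\ref{eff}).
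\end{proof}

This proposition shows sharpness in three respects. First, the exponent 3 for local linear fits cannot be lowered. Second, $f_1$ restricted to $N_h({\bf 0})$ is a rescaled copy of $f_{h^2}$, so with controls ${\cal P}_1$ the bandwidth $n^{-1/(d+12)}$ of Corollary \ref{band} is attained. Third, Theorem \ref{geom}(a) is exact up to the value of $c_0$, and the degree
\[
 k_n=\Big\lceil\frac{\log n}{2\log(\pi/\lambda)}\Big\rceil
\]
keeps $\sqrt n\,S_{k_n}$ bounded. The ratio of its coefficient of $\log n$ to the one in Theorem \ref{geom}(b) tends to one as $\lambda\to0$.

\subsection{Other Cases}

Let $Z$ take the values $-q,\ldots,q$, and let $X_1$ given $Z=z$ have density proportional to $e^{zx}$ on $[-1,1]$. Since $L$ is odd, each $m_I$ is a constant plus an odd function of $z$. Hence the $q$ controls $z,z^3,\ldots,z^{2q-1}$ protect every window, although there are $2q+1$ different conditional laws. For $q=1$ this attains the bound of Theorem \ref{rigid}.

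Continuity cannot be dropped from (A). If $X_1$ is binary, the single control $E(X_1|\bZ)$ protects every window in which a slope is defined.

In their Section 6.1, Schafer and Doksum simulate $Y=f_2(X_2)+f_3(X_3)+\epsilon$ with $(X_1,X_3)$ correlated normal and $X_2$ independent of this pair. Their $f_3$ is linear, so all local slopes of $X_1$ vanish once $X_3$ is kept. By Corollary \ref{indep}, on that same design some other function of the remaining covariates gives a $t$-statistic of order $\sqrt n$ in all of their candidate models. The global slope with all covariates kept is zero for every $g$, so the spurious effect is created by the localization.

\begin{rem}
Some questions remain. For fixed $k\ge2$ we have only placed the best exponent in Theorem \ref{cubic} between $k+1$ and $3k$. The constant in that theorem comes from a compactness argument and is not explicit. For $q\ge2$ we have only placed the largest number of strata between $2q+1$ and $3^q$.
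\end{rem}

\section{Appendix}

\subsection{An Identity for Truncated Means}

Let $F$ be a continuous, strictly increasing distribution function on $[0,1]$, and put $M(t)=\int_0^tx\,dF(x)$. The {\em mean function} of $F$ is
\[
 a(s,t)=\frac{M(t)-M(s)}{F(t)-F(s)},\qquad a(t,t)=t .
\]
It is continuous, symmetric, strictly increasing in each argument, and lies between $s$ and $t$. It gives the slopes of the chords of the curve $(F,M)$.

For a symmetric array $m_{st}$, consider the equations
\begin{equation}\label{Q}
\begin{split}
 Q(m)\equiv{}&(m_{st}-m_{tu})(m_{sw}-m_{tw})(m_{su}-m_{uw})\\
 &-(m_{st}-m_{tw})(m_{su}-m_{tu})(m_{sw}-m_{uw})=0\quad\mbox{for all }s,t,u,w .
\end{split}
\end{equation}
Every mean function satisfies (\ref{Q}). To see this for $s\ne t$, put $p_u=[F(u)-F(s)]/[F(t)-F(s)]$. The definition of the slopes gives
\begin{gather*}
 p_u(m_{su}-m_{tu})=m_{st}-m_{tu},\qquad p_w(m_{sw}-m_{tw})=m_{st}-m_{tw},\\
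 p_u(m_{su}-m_{uw})=p_w(m_{sw}-m_{uw}),
\end{gather*}
and we eliminate $p_u$ and $p_w$. The case $s=t$ is trivial. The first equation also shows that the mean function determines $F$. Equation (\ref{Q}) is the classical relation among the six sides of a complete quadrangle; Martin (2006) studies the varieties defined by such slope relations.

The following converse is purely algebraic.

\begin{lem}\label{picture}
Let $\{0,1\}\subset T\subset[0,1]$. Let $m_{st}=m_{ts}$, for $s,t\in T$, be elements of a field that satisfy (\ref{Q}), with $m_{su}\ne m_{tu}$ whenever $s\ne t$. Put
\begin{equation}\label{Phi}
 \Phi_u=\frac{m_{01}-m_{1u}}{m_{0u}-m_{1u}},\qquad\Psi_u=m_{0u}\Phi_u,\qquad D_{st}=\Phi_t-\Phi_s .
\end{equation}
Then $\Phi_0=0$, $\Phi_1=1$, and
\begin{align}
 \Psi_u-\Psi_w&=m_{uw}(\Phi_u-\Phi_w),\label{chord}\\
 D_{su}(m_{tu}-m_{su})&=D_{st}(m_{tu}-m_{st}).\label{key}
\end{align}
\end{lem}

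\begin{proof}
For (\ref{chord}), take $(s,t)=(0,1)$ in (\ref{Q}) and divide by $(m_{0u}-m_{1u})(m_{0w}-m_{1w})$. Three uses of (\ref{chord}) give $m_{su}D_{su}-m_{st}D_{st}=m_{tu}(D_{su}-D_{st})$, which is (\ref{key}).
\end{proof}

If $m$ is the mean function of $F$, then $\Phi_u=F(u)$.

\subsection{Continuation of the Distribution Function}

Call $\mu:[0,1]^2\to\C$ {\em regular} if, for some $\gamma\in(0,1]$, we have $\mu(u,w)-u=O(|u-w|^\gamma)$ uniformly and $\mu$ has modulus of continuity $o(h^{1-\gamma})$. Affine combinations of mean functions are regular, with $\gamma=1$. So is any function with $\mu(u,u)=u$ that is H\"older continuous with exponent greater than $1/2$.

All three theorems rest on the next result.

\begin{prop}\label{motion}
Let $\Omega$ be a connected Riemann surface. Let $m_{st}(\zeta)$ be continuous on $[0,1]^2\times\Omega$, holomorphic in $\zeta$ and symmetric in $(s,t)$, with $m_{tt}=t$, and suppose that (\ref{Q}) holds. Suppose also that $m(\zeta_0)$ is a mean function for some $\zeta_0$, and that $m(\zeta)$ is regular for all $\zeta$ in a set that accumulates at $\zeta_0$. Then:\\
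(a) for $0<u<1$, the meromorphic function $\Phi_u$ of (\ref{Phi}) omits the values $0$, $1$ and $\infty$ on $\Omega$;\\
(b) if every $\Phi_u$ is constant, then $m(\zeta)$ does not depend on $\zeta$.
\end{prop}

\begin{proof}
Let $F$ have mean function $m(\zeta_0)$. For $s\ne t$, the function $m_{su}-m_{tu}$ is nonzero at $\zeta_0$, so Lemma \ref{picture} applies in the field of meromorphic functions on $\Omega$. Also $D_{st}(\zeta_0)=F(t)-F(s)\ne0$.

In case (b) we have $\Phi_u=F(u)$. Summing (\ref{chord}) over fine partitions gives $\Psi_u(\zeta)=\int_0^ux\,dF(x)$ for each $\zeta$, and then (\ref{chord}) gives $m(\zeta)=m(\zeta_0)$.

For (a), fix any $\zeta_1\in\Omega$. For $s\ne t$ let $\nu(s,t)=\nu(t,s)$ be the order of $D_{st}$ at $\zeta_1$, negative at a pole. We will use the following fact.
\begin{itemize}
\item[($*$)] If $m_{st}(\zeta_1)\ne t$, then $\nu(s',t')=\nu(s',t'')$ for all $s'$ near $s$ and all $t',t''$ near $t$.
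\end{itemize}
Indeed, when (\ref{key}) is applied to $(s',t',t'')$, both factors in parentheses are close to $t-m_{st}(\zeta_1)\ne0$ at $\zeta_1$.

{\em Step 1: cross-ratios omit $0$ and $\infty$.} For $s<s'<t<t'$ put
\[
 \chi=\frac{D_{st'}D_{s't}}{D_{st}D_{s't'}},\qquad\mbox{so that}\qquad
 1-\chi=\frac{D_{ss'}D_{tt'}}{D_{st}D_{s't'}} .
\]
At each point $(u,w)$ of the rectangle $[s,s']\times[t,t']$ we have $u\ne w$, so $m_{uw}(\zeta_1)$ differs from at least one of $u$ and $w$. By ($*$), near this point $\nu$ depends on only one of its arguments. By compactness, the mixed difference of $\nu$ vanishes on all sufficiently small subrectangles. By additivity it vanishes on the whole rectangle. Thus $\chi$ has order zero at $\zeta_1$. Since $\zeta_1$ is arbitrary, $\chi$ is holomorphic and has no zeros on $\Omega$.

{\em Step 2: cross-ratios omit $1$.} Fix $s<t'$ and put $e(v)=\nu(s,v)-\nu(v,t')$ for $s<v<t'$. The order of $1-\chi$ at $\zeta_1$ is $e(s')-e(t)$. Given $v$, choose a small circle around $\zeta_1$ on which $D_{sv}$, $D_{vt'}$ and the denominators of $\Phi_s,\Phi_v,\Phi_{t'}$ have no zeros. As $s',t\to v$, we have $\chi\to0$ uniformly on this circle. By Step 1 and the maximum principle, $\chi(\zeta_1)\to0$. Hence $e(s')=e(t)$ for all $s'<t$ near $v$. So $e$ is locally constant, hence constant, and $\chi(\zeta_1)\ne1$ for all $s<s'<t<t'$.

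It follows that the cross-ratio of the $\Phi$'s at any four distinct indices, taken in any order, omits $0$, $1$ and $\infty$ on $\Omega$.

{\em Step 3: for each $u$ there is an $s$ with $m_{su}(\zeta_1)\ne u$.} Suppose instead that $m_{su_0}(\zeta_1)=u_0$ for all $s$. Choose $s\ne t$ close to each other and away from $u_0$, so that $m_{st}(\zeta_1)\ne u_0$. By (\ref{key}),
\[
 \xi_u\equiv\frac{D_{st}}{D_{su}}=\frac{m_{tu}-m_{su}}{m_{tu}-m_{st}} .
\]
This expression vanishes at $(u_0,\zeta_1)$, where its denominator is nonzero. So there are a neighborhood $U$ of $u_0$ in $[0,1]\setminus\{s,t\}$ and a disc $\Delta$ around $\zeta_1$ such that on $U\times\Delta$ the denominator is nonzero and $|\xi|<1$. There $\xi$ is jointly continuous and holomorphic in $\zeta$. For distinct $u,w\in U$, the quotient $(1-\xi_u)/(1-\xi_w)$ is a cross-ratio. Therefore
\begin{equation}\label{disjoint}
 \xi_u(\zeta)\ne\xi_w(\zeta)\qquad\mbox{for all }\zeta\in\Delta .
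\end{equation}

Among all zeros in $\Delta$ of all $\xi_u$, $u\in U$, take one of least multiplicity $r$, and say that it belongs to $\xi_w$. Let $\Delta'\subset\Delta$ be a closed disc around it that contains no other zero of $\xi_w$. By Rouch\'e's theorem and the minimality of $r$, for $u$ near $w$ the function $\xi_u$ has a single zero $\zeta(u)$ in $\Delta'$. This zero is interior and has multiplicity $r$.

Suppose that $r\ge2$. Then $\xi_u=\eta_u^r$ with $\eta_u$ holomorphic near $\Delta'$. Since $\xi_u/\xi_w\to1$ uniformly on $\partial\Delta'$ as $u\to w$, the roots can be chosen so that $\eta_u\to\eta_w$ uniformly there. Compare $\eta_u-e^{2\pi i/r}\eta_w$ with $(1-e^{2\pi i/r})\eta_w$. By Rouch\'e's theorem it has a zero in $\Delta'$ when $u\ne w$ is near $w$. At that zero $\xi_u=\xi_w$, contrary to (\ref{disjoint}).

Suppose that $r=1$. Then $p_u\equiv1/\xi_u$ has one simple pole in $\Delta'$, at $\zeta(u)$. We have $m_{su}(\zeta(u))=u$. Otherwise ($*$), applied at $\zeta(u)$, would give $\xi_v(\zeta(u))=0$ for all $v$ near $u$, contrary to (\ref{disjoint}). Hence
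\[
 G_u\equiv(u-m_{su})\,p_u
\]
is holomorphic on $\Delta'$ for $u$ near $w$. On the other hand $m_{su}p_u=(\Psi_u-\Psi_s)/D_{st}$, so (\ref{chord}) gives
\[
 G_u-G_v=(u-v)p_v+(u-m_{uv})(p_u-p_v).
\]
If $\zeta$ is near $\zeta_0$, the denominator $m_{tu}-m_{su}$ of $p_u$ is bounded away from zero for all $u$. If also $m(\zeta)$ is regular, the last term above is $o(|u-v|)$. For such $\zeta$ we obtain
\begin{equation}\label{G}
 G_u-G_w=\int_w^up_v\,dv .
\end{equation}
Join $\zeta_0$ to $\partial\Delta'$ by a path that avoids the zeros of $m_{tw}-m_{sw}$. There is a connected neighborhood of the path and of $\partial\Delta'$ on which $m_{tv}-m_{sv}$ has no zeros for all $v$ near $w$. By the identity theorem, (\ref{G}) holds there for $u$ near $w$. Now integrate (\ref{G}) around $\partial\Delta'$. The left side gives zero. So the residue of $p_v$, which is continuous in $v$, has integral zero from $w$ to $u$ for all $u$ near $w$. This is impossible, because the residue at a simple pole is not zero. Step 3 is proved.

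{\em Step 4.} Given $u$, take $s$ from Step 3. By ($*$), $\nu(s,w)=\nu(s,u)$ for $w$ near $u$. By Steps 1 and 2, the difference $\nu(s,w)-\nu(s,u)$ is the same for all $s\notin\{u,w\}$. Hence $\nu(0,\cdot)$ is locally constant on $(0,1]$ and $\nu(1,\cdot)$ is locally constant on $[0,1)$. Both equal $\nu(0,1)=0$. Thus $\Phi_u$ and $\Phi_u-1$ have order zero at $\zeta_1$.
\end{proof}

\begin{rem}
The family $\Phi_u$ is a holomorphic motion, and the use of its omitted values follows Ma\~n\'e, Sad, and Sullivan (1983). The case $r\ge2$ of Step 3 is a version of a lemma on tangencies of Bedford, Lyubich, and Smillie (1993). The work above consists in deriving the motion from holomorphy of the truncated means alone.
\end{rem}

\subsection{Proof of Theorem \ref{rigid} and Corollary \ref{indep}}

\begin{proof}
Suppose that (b) fails. By Lemma \ref{dual}, each $m_I$ agrees with a member of $\A$ almost surely under $P^{I\times B}$. By (A) it then does so for almost every $\bz\in B$. Remove one null set that serves for all intervals with rational endpoints. For the remaining $\bz$, the mean functions $(s,t)\mapsto m_{[s,t]}(\bz)$, restricted to rational pairs, lie in an affine space of dimension at most $q$. They are continuous, so their complex affine hull ${\cal L}$, as functions on ${\cal X}^2$, also has dimension at most $q$.

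Let ${\cal N}$ be the set of members of ${\cal L}$ that satisfy (\ref{Q}). It is an algebraic set defined by polynomials of degree at most 3, and it contains the mean function of each $F_\bz$. By B\'ezout's inequality, a subset of $\C^q$ defined by any number of such polynomials has at most $3^q$ irreducible components (Heintz and Schnorr 1980, Proposition 2.3). Since the mean function determines $F_\bz$, it is enough to show that each of these mean functions is an isolated point of ${\cal N}$.

If one of them is not isolated, it lies on an irreducible algebraic curve in ${\cal N}$. Normalizing the curve gives a compact connected Riemann surface $\overline\Omega$, a finite subset $\Sigma$, and a nonconstant holomorphic map $\zeta\mapsto m(\zeta)$ from $\Omega=\overline\Omega\setminus\Sigma$ to ${\cal N}$. This map passes through the given mean function, and its coordinates are meromorphic on $\overline\Omega$. Choose a compact interval of ${\cal X}$ on which $m(\zeta)$ depends on $\zeta$, and map it affinely to $[0,1]$. Every $m(\zeta)$ is regular, so Proposition \ref{motion} applies.

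For $0<u\le1$, the function $\Phi_u$ is meromorphic on $\overline\Omega$ and has no zeros or poles in $\Omega$. Its order at a point of $\Sigma$ is its winding number on a small circle around that point. The circle can be chosen to avoid the zeros of the denominator in (\ref{Phi}), so this order is locally constant in $u$. As $\Phi_1=1$, the order is zero. Hence each $\Phi_u$ is holomorphic on $\overline\Omega$, and so constant. By Proposition \ref{motion}(b), $m(\zeta)$ does not depend on $\zeta$. This contradiction proves the theorem.

For the corollary, suppose that (b) fails, so that (a) holds. In case (i), each $m_I$ is almost surely a polynomial that takes one value on a set of positive Lebesgue measure. It is therefore constant, and so is $F_\bZ$. In case (ii), the continuous map $\bz\mapsto F_\bz$ takes finitely many values on a dense subset of a connected set, so it is constant. In both cases $X_1$ and $\bZ$ are independent.
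\end{proof}

\subsection{Proof of Theorem \ref{cubic}}

In this subsection and the next we rescale $W_0$ to $[0,1]^d$, which changes none of the quantities in the theorems. The densities of $\bX$, of $X_1$ given $\bZ$, and of $\bZ$ given $X_1\in I$ then lie in $[1/\Lambda,\Lambda]$. Let $\|\cdot\|_1$ be the Lebesgue $L^1$ norm on $B=[0,1]^{d-1}$, and put
\[
 \delta_k(I)=\min_{\phi\in\Pk}\|m_I-\phi\|_1,\qquad\delta_k=\sup_I\delta_k(I).
\]
For $W=I\times B$ we have $\V(W)\ge|I|\V(W_0)/\Lambda$ and $E^W[\widetilde X_1^2]\le|I|^2$. By Lemma \ref{dual} and (\ref{eff}), there is a $g$ such that, for all controls $\A\subset\Pk$,
\begin{equation}\label{lower}
 \EFF(I\times B)\ge\frac{\{n\V(W_0)\}^{1/2}}{\Lambda^{3/2}(1+\sigma^2)^{1/2}}\cdot\frac{\delta_k(I)}{|I|^{1/2}} .
\end{equation}

For the rest of this subsection, $c$ and $C$ are positive constants that depend only on $d,k,\Lambda$. Let $\Pi$ be the orthogonal projection on $\Pk$ for Lebesgue measure. It is bounded from $L^1$ to $L^\infty$, so $\|m_I-\Pi m_I\|_1\le C\delta_k(I)$. Write $\Pi m_I(\bz)=\sum_{|\alpha|\le k}b_\alpha(I)\bz^\alpha$, and define
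\[
 \kappa(I)=\max_{1\le|\alpha|\le k}\big(|b_\alpha(I)|/|I|\big)^{1/|\alpha|},\qquad\theta=\frac1{6k}.
\]
Since $m_I$ takes values in $I$, we have $\kappa(I)\le C$. It follows from the binomial formula that expanding $\Pi m_I$ about another point of $B$ changes $\kappa(I)$ by at most a constant factor. Also $\kappa$ is invariant under affine changes of $x_1$.

The next lemma uses a rescaling in the spirit of Zalcman (1975).

\begin{lem}\label{compact}
If $\kappa(J)\le2\kappa([0,1])\,|J|^{-\theta}$ for all intervals $J\subset[0,1]$, then $\delta_k\ge c\,\kappa([0,1])^{3k}$.
\end{lem}

\begin{proof}
Otherwise there is a sequence of such designs, indexed by $j$, with values $\kappa_j>0$ of $\kappa([0,1])$ and $\tau_j$ of $\delta_k$ such that $\tau_j/\kappa_j^{3k}\to0$. In particular $\tau_j\to0$. Write $m^j_J$ for their truncated means.

{\em Step 1: a limit.} List the intervals with rational endpoints as $J_1,J_2,\ldots$. By averaging, there is a $\bz_j\in B$ with
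\[
 \sum_i2^{-i}\,|m^j_{J_i}(\bz_j)-\Pi m^j_{J_i}(\bz_j)|\le C\tau_j .
\]
Along a subsequence, the conditional distribution functions at $\bz_j$ converge uniformly to an $F$ with density in $[1/\Lambda,\Lambda]$. Its mean function $a$ is Lipschitz.

Consider the polynomials $\zeta\mapsto\Pi m^j_J(\bz_j+\zeta/\kappa_j)$ on $\C^{d-1}$. For rational $J$, their constant terms converge to the corresponding value of $a$. For $\alpha\ne0$ the coefficient of $\zeta^\alpha$ is at most $C|J|^{1-\theta|\alpha|}$ in modulus, and for $J=[0,1]$ one of these coefficients is at least $c$ in modulus. A diagonal subsequence gives, for rational $s,t$, limits
\begin{equation}\label{limit}
 m_{st}(\zeta)=a(s,t)+\sum_{1\le|\alpha|\le k}a_\alpha(s,t)\zeta^\alpha,
 \qquad|a_\alpha(s,t)|\le C|t-s|^{1-\theta|\alpha|},
\end{equation}
with $m_{01}$ not constant.

For any four indices, $Q(m^j(\bz))=0$ for all $\bz$. So $Q(\Pi m^j)$ is a polynomial of degree at most $3k$ with $L^1$ norm at most $C\tau_j$. After the substitution $\bz=\bz_j+\zeta/\kappa_j$, its coefficients are at most $C\tau_j/\kappa_j^{3k}\to0$. Thus (\ref{limit}) satisfies (\ref{Q}), and Lemma \ref{picture} applies in the field of rational functions of $\zeta$.

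{\em Step 2: the limit is H\"older continuous.} Take rationals $s\le t<v$ and put $h=v-t$. We claim that
\begin{equation}\label{holder}
 |a_\alpha(s,v)-a_\alpha(s,t)|\le Ch^{5/6}.
\end{equation}
If $t-s\le h$, this follows from (\ref{limit}). Otherwise put $N=\lfloor\log_2((v-s)/h)\rfloor\ge1$, $u_i=v-2^ih$ for $0\le i<N$, and $u_N=s$. The lengths $\ell_i=v-u_i$ satisfy $2\le\ell_{i+1}/\ell_i\le4$. By (\ref{key}),
\[
 w_i\equiv\frac{D_{vu_i}}{D_{vu_{i+1}}}=\frac{m_{u_{i+1}v}-m_{u_{i+1}u_i}}{m_{u_iv}-m_{u_{i+1}u_i}},
 \qquad
 m_{sv}-m_{st}=(m_{tv}-m_{st})\prod_{i<N}w_i .
\]
At $\zeta=0$ the denominator of the second fraction is at least $a(u_i,v)-u_i\ge c\ell_i$. Also $w_i(0)$ is a ratio of increments of $F$ and is at least $c$, so the numerator is at least $c\ell_i$ too.

Let $\zeta$ range over the polydisc of radius $\varepsilon h^\theta$, with $\varepsilon\le1$. By (\ref{limit}), the numerator and denominator each move by at most $C\varepsilon\ell_i2^{-i\theta}$. Fix $\varepsilon$ small, depending only on $d,k,\Lambda$. Then $|w_i(\zeta)|\le w_i(0)(1+C2^{-i\theta})$, and so
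\[
 \Big|\prod_{i<N}w_i(\zeta)\Big|\le C\,\frac{F(v)-F(t)}{F(v)-F(s)}\le\frac{Ch}{v-s}.
\]
On the same polydisc $|m_{tv}-m_{st}|\le C(v-s)$, again by (\ref{limit}). Hence $|m_{sv}-m_{st}|\le Ch$ there. Cauchy's estimates bound the left side of (\ref{holder}) by $Ch^{1-\theta|\alpha|}\le Ch^{5/6}$. The left endpoint is treated in the same way.

{\em Step 3: conclusion.} The $a_\alpha$ therefore extend to symmetric H\"older functions with exponent $5/6$ on $[0,1]^2$ that vanish on the diagonal. Every $m(\zeta)$ is then regular and satisfies (\ref{Q}). Apply Proposition \ref{motion} on a complex line through $0$ on which $m_{01}$ is not constant. Each $\Phi_u$, $0<u<1$, is a rational function with no zeros or poles in $\C$, so it is constant. Part (b) then says that $m_{01}$ is constant, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cubic}]
By (\ref{lower}) it is enough to find an $I$ with $\delta_k(I)\ge c\rho^{3k}|I|^{1/2}$, and we may assume $\rho>0$. Each covariate has variance at least $1/(12\Lambda)$, and ${\rm Cov}(X_1,X_j)={\rm Cov}(m_{[0,1]}(\bZ),X_j)$ for $j\ge2$. Hence
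\[
 \rho\le C\,\|m_{[0,1]}-b_0([0,1])\|_1\le C\,\{\delta_k([0,1])+\kappa([0,1])\}.
\]
If $\delta_k([0,1])\ge\kappa([0,1])$, take $I=[0,1]$. Otherwise $\kappa([0,1])\ge c\rho$. Choose an interval $I^*$ at which $\kappa(I)|I|^\theta$ is at least half its supremum. Then $\kappa(I^*)\ge c\rho|I^*|^{-\theta}$. After $I^*$ is rescaled to $[0,1]$, the design on $I^*\times B$ satisfies the hypothesis of Lemma \ref{compact}. Scaling back, we get an $I\subset I^*$ with
\[
 \delta_k(I)\ge c\,|I^*|\,\kappa(I^*)^{3k}\ge c\,\rho^{3k}|I^*|^{1/2}\ge c\,\rho^{3k}|I|^{1/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{geom}}

\begin{proof}
By (\ref{lower}), $\delta_k\le\Lambda^{3/2}(1+\sigma^2)^{1/2}S_k$. So (a) will follow from
\begin{equation}\label{root}
 \limsup_{k\to\infty}\delta_k^{1/k}\ge c_0\,\omega .
\end{equation}
Let $\tau$ be any number larger than the left side. Let $\psi_\alpha$ be the orthonormal products of Legendre polynomials on $B$. There is an absolute constant $C_1$ such that $|\psi_\alpha|\le(C_1R)^{|\alpha|}$ on the polydisc of radius $R\ge1$ about the origin. Put $R=1/(2C_1^2\tau)$. We show that $\omega\le C_2/R$ with $C_2$ absolute, which gives (\ref{root}). Since $\omega\le1$, we may assume $R\ge4$.

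The function $\psi_\alpha$ is orthogonal to all polynomials of degree less than $|\alpha|$, so $|\int m_I\psi_\alpha|\le C_1^{|\alpha|}\delta_{|\alpha|-1}$ for $|\alpha|\ge2$. The number of $\alpha$ with $|\alpha|=k$ grows only polynomially in $k$. Hence the series
\[
 \mu_{st}(\zeta)=\sum_\alpha\Big(\int_Bm_{[s,t]}\,\psi_\alpha\Big)\psi_\alpha(\zeta)
\]
converges uniformly for $(s,t)\in[0,1]^2$ and $\zeta$ in the polydisc of radius $R$. Here $m_{[s,t]}$ is extended symmetrically, with $m_{[t,t]}=t$. The sum is jointly continuous and holomorphic in $\zeta$, and $\mu_{tt}=t$.

For almost every $\bz\in B$, $\mu(\bz)$ agrees with the mean function of $F_\bz$ at rational pairs, and hence at all pairs. The distributions with density in $[1/\Lambda,\Lambda]$ form a weakly compact set, so by continuity $\mu(\bz)$ is a mean function for every $\bz\in B$. By the identity theorem, (\ref{Q}) holds throughout the polydisc.

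Take $\bz,\bz'\in B$ outside the exceptional null set. Apply Proposition \ref{motion} to $\mu(\bz+\zeta(\bz'-\bz))$ on the disc $|\zeta|<R-1$, with $\zeta_0=0$. Regularity holds for real $\zeta\in[0,1]$. For $0<u<1$, the function $\Phi_u$ is holomorphic on this disc and omits $0$ and $1$. Moreover $\Phi_u(0)=F_\bz(u)$ and $\Phi_u(1)=F_{\bz'}(u)$.

Schottky's theorem (Conway 1978, Chapter XII) says that a holomorphic function on a disc that omits $0$ and $1$, and has modulus at most one at the center, is bounded by an absolute constant on the concentric disc of half the radius. The Schwarz lemma on the smaller disc now gives $|F_\bz(u)-F_{\bz'}(u)|\le C_2/R$. This proves (\ref{root}).

For (b), suppose that $k_n\le b\log n$ for all large $n$, where $b>0$. For large $k$ take $n=\lfloor e^{k/b}\rfloor$, so that $k_n\le k$. Then
\[
 \delta_k\le\delta_{k_n}=O(n^{-1/2})=O(e^{-k/(2b)}).
\]
By (\ref{root}), $e^{-1/(2b)}\ge c_0\omega$, which is the stated bound.
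\end{proof}

\end{document}
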